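# A Short Correctness Proof for Causal Structure Discovery by Total Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Total Conditioning algorithm of Pellet and Elisseeff returns the completed PDAG of the causal structure when the distribution is Gaussian and DAG-isomorphic and the statistical tests answer correctly. One lemma, proved by adding a single arc to a path, replaces the original characterization of collider sets. A five-node example shows that this characterization is false, so the new proof also repairs the old one.

## 1 Introduction

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG), up to equivalence, from conditional independence (CI) relations. The Total Conditioning (TC) algorithm of Pellet and Elisseeff [1] does this for Gaussian variables. It first builds a graph with too many links, then prunes and orients it with the help of *collider sets*.

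The main theorem of [1] states that TC is correct for Gaussian, DAG-isomorphic data and reliable tests. Its proof passes through three lemmas and a corollary, and rests on identifying each collider set exactly. We prove the same theorem without identifying these sets. It is enough that a collider set for a pair contains *every common child* of the pair and *no parent* of either member. The first fact follows from maximality, and the second is our only lemma.

Section 2 fixes the setting and reviews earlier work. Section 3 states the algorithm. In section 4, we run it on an example and compare the two arguments. Section 5 concludes, and appendix A contains the complete proof.

## 2 Background & Problem Statement

Let $\mathbf V$ be a finite set of jointly Gaussian variables with causal DAG $\mathcal G_0$. As in [1], the distribution is *DAG-isomorphic*: $\mathcal G_0$ is a perfect map of it, meaning that d-separation and CI coincide (Definition 2 in appendix A).

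The *Markov equivalence class* of $\mathcal G_0$ consists of the DAGs with the same d-separations, that is, of all perfect maps. Its *completed partially directed acyclic graph* (completed PDAG) has their common adjacencies, with an edge directed exactly when they all direct it the same way. The problem is to show that TC returns this graph. A *V-structure* is a triple $X\to Z\leftarrow Y$ with $X$ and $Y$ nonadjacent.

We use three standard facts.

- For jointly Gaussian variables, the partial correlation $\rho_{XY\cdot\mathbf S}$ vanishes if and only if $(X\perp\!\!\!\perp Y\mid\mathbf S)$ [2].
- *Weak union:* $(Y\perp\!\!\!\perp\{X,Z\}\mid\mathbf S)$ implies $(Y\perp\!\!\!\perp X\mid\mathbf S\cup\{Z\})$ [3].
- Two DAGs are Markov equivalent if and only if they have the same adjacencies and V-structures [4].

Like [1], we take the final constraint propagation from the literature; it is specified in section 3. We assume no result about TC, moral graphs, or collider sets.

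*Related Work.* Separating a nonadjacent pair by the parents of one member is classical and underlies the PC algorithm [5]. Margaritis and Thrun [6] recover a DAG from Markov blankets, and Mokhtarian et al. [7] do so recursively. Their orientation procedures differ from that of TC. Pellet and Elisseeff later placed TC in a general Markov blanket framework [8]. As we recall it, that version postpones orientations until pruning is finished. We have not been able to recheck its proofs, and our comparison and counterexample refer to [1].

The statement of our lemma is not new. It is the parent case of the rule that a variable which destroys an independence, when added to the conditioning set, is not an ancestor of the variables involved. See Claassen and Heskes [9, Lemma 2], who trace the rule to Spirtes, Meek and Richardson and to their own earlier work. The two halves of our proof of the lemma have counterparts in Richardson [10, Lemma 6] and Magliacane et al. [11, Lemma 2]. Our treatment of Step 1 condenses that of [1]. Our contribution is the reduction of the correctness of TC to the parent case, together with the counterexample.

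## 3 Total Conditioning for Causal Discovery

TC has three steps.

1. Link the pairs that remain correlated given all other variables.
2. Delete each link that lies in a triangle and has a collider set, and direct the links from its endpoints into that set.
3. Orient the resulting graph maximally.

Step 2 uses the following notion from [1].

**Definition 1.** *Let $\mathrm{Tri}(X-Y)$ be the set of nodes linked to both $X$ and $Y$. A* collider set *for $(X,Y)$ is a largest set $\mathbf Z\subseteq\mathrm{Tri}(X-Y)$ for which some $\mathbf S\subseteq\mathbf V\setminus(\{X,Y\}\cup\mathbf Z)$ satisfies*

$$(X\perp\!\!\!\perp Y\mid\mathbf S),\tag{1}$$

$$(X\not\perp\!\!\!\perp Y\mid\mathbf S\cup\{Z\})\quad\text{for every }Z\in\mathbf Z.\tag{2}$$

Step 3 is the usual constraint propagation. An *extension* of a partially directed graph is a DAG obtained by directing its undirected edges without creating a new V-structure. To *orient maximally* is to direct exactly those edges on which all extensions agree. Whenever an extension exists, Meek's four rules carry out this operation [12, Theorems 2 and 4].

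**Algorithm 1** Total Conditioning [1]

```
1: H ← undirected graph linking each pair X, Y whose partial
       correlation given all other variables is nonzero
2: for each link X − Y created in line 1 do
3:     if Tri(X − Y) ≠ ∅ and (X, Y) has a collider set Z then
4:         delete the link between X and Y
5:         direct the links from X and from Y into each node of Z
6:     end if
7: end for
8: orient H maximally
9: return H
```

A link still counts as a link, both in the loop and in $\mathrm{Tri}$, after it has received an arrow. Line 5 never restores a deleted link. The order of the loop and the choice among collider sets are arbitrary, and $\mathrm{Tri}$ may be computed in either the current graph or that of line 1.

*Significance Tests.* As in [1], the theorem concerns runs in which the tests for zero partial correlation answer correctly. For fixed $\mathbf V$ there are finitely many possible tests. If the error probability of each tends to zero as the sample grows, a union bound shows that the conclusion holds with probability tending to one.

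## 4 A Worked Example

Let $\mathcal G_0$ have the six arcs

$$X\to A\leftarrow Y,\qquad X\to B\leftarrow A,\qquad B\to C\leftarrow Y.$$

Take a linear Gaussian model for which $\mathcal G_0$ is a perfect map; almost every choice of parameters gives one [5]. Step 1 finds the six true links and two spurious ones, $X-Y$ and $Y-B$.

Suppose Step 2 visits $X-Y$ first. Then $\mathrm{Tri}(X-Y)=\{A,B\}$. The parentless nodes $X$ and $Y$ are independent, and conditioning on either $A$ or its descendant $B$ opens the path $X\to A\leftarrow Y$. The collider set is therefore $\{A,B\}$, although $B$ is not a child of $Y$. This contradicts Lemma 3 of [1], according to which a collider set is exactly the set of common children.

TC now draws $X\to A\leftarrow Y$ and $X\to B\leftarrow Y$. The false arrow $Y\to B$ disappears when its link is visited: $\{X,A\}$ separates $Y$ from $B$, the collider set is $\{C\}$, and TC draws $B\to C\leftarrow Y$. The arrow $X\to B$ remains, although it belongs to no V-structure of $\mathcal G_0$. Step 3 adds $A\to B$ and returns $\mathcal G_0$.

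*Discussion.* Step 2 can thus orient more than the V-structures, and a proof must account for the additional arrows. Ours does so without determining which ones are drawn. An arrow on a spurious link is deleted with that link. An arrow on a true link is right in every perfect map, because collider sets contain no parents.

Only parents need to be excluded, and this keeps the argument short. One could repair [1] with the general rule about ancestors, but the arguments for the related results in [10, 11] use a path concatenation lemma with a case distinction on descendants, or select an extremal collider on a path. For a parent, it suffices to append one arc while keeping the conditioning set fixed.

The proof also covers the restricted search suggested in [1], where $\mathbf S$ is drawn from the Markov blankets of $X$ and $Y$. The only separating set it constructs consists of the parents of one endpoint, and it uses maximality only with $\mathbf S$ held fixed.

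## 5 Conclusion

For Gaussian, DAG-isomorphic distributions and correct tests, TC returns the completed PDAG. Its collider sets need not equal the sets of common children. They contain all common children and no parents, and these two properties suffice to justify its orientations.

## A Appendix: Correctness Proof

Paths have distinct nodes and may traverse arcs in either direction. Every node counts as its own descendant.

**Definition 2.** *An inner node of a path is a* collider *if both of its arcs on the path point into it. A path with endpoints outside $\mathbf S$ is* open *given $\mathbf S$ if each collider has a descendant in $\mathbf S$ and no other inner node is in $\mathbf S$; otherwise it is* blocked. *A DAG is a* perfect map *if, for disjoint sets $\mathbf A,\mathbf B,\mathbf S$, we have $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf S)$ exactly when $\mathbf S$* d-separates *$\mathbf A$ from $\mathbf B$, that is, blocks every path between them.*

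**Lemma 1.** *If $(X\perp\!\!\!\perp Y\mid\mathbf S)$ and $Z\notin\mathbf S\cup\{Y\}$ is a parent of $X$ in a perfect map, then $(X\perp\!\!\!\perp Y\mid\mathbf S\cup\{Z\})$.*

*Proof.* Suppose a path from $Y$ to $Z$ is open given $\mathbf S$. If it visits $X$, stop it there; otherwise append $Z\to X$, which makes $Z$ a non-collider outside $\mathbf S$. Either way we obtain an open path from $Y$ to $X$, which is impossible. Hence $\mathbf S$ d-separates $Y$ from $\{X,Z\}$, and weak union gives the claim. ∎

**Theorem 1.** *Let the variables be jointly Gaussian, let the causal DAG $\mathcal G_0$ be a perfect map, and let all tests answer correctly. Then TC returns the completed PDAG of the Markov equivalence class of $\mathcal G_0$.*

*Proof.* Fix any perfect map $\mathcal G$. By Gaussianity, the tests decide CI, and hence d-separation in $\mathcal G$.

*Step 1.* Given all other variables, a path from $X$ to $Y$ is open exactly when all its inner nodes are colliders. Colliders cannot be consecutive, so the open paths are the single arcs and the paths $X\to C\leftarrow Y$. Thus TC links the adjacent pairs (*true* links) and the nonadjacent pairs with a common child (*spurious* links).

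*Step 2 deletes exactly the spurious links.* An arc is open given any set, so by (1) no true link is deleted. A spurious link $X-Y$ therefore has all common children of $X$ and $Y$ in $\mathrm{Tri}(X-Y)$ when it is visited. Name its ends so that $Y$ is not a descendant of $X$. The parents of $X$ then block every path from $X$ to $Y$. Indeed, a path starting $X\leftarrow$ is blocked at its second node, and a path starting $X\to$ must reach a first collider, which by acyclicity has no descendant among these parents. So $\mathbf Z=\emptyset$ satisfies (1) and (2), a largest such set exists, and the link is deleted.

*Step 2 orients every V-structure, and misdirects no true link.* Let $\mathbf Z$ and $\mathbf S$ be the sets used to delete $X-Y$, and let $C$ be a common child. Every conditioning set containing $C$ opens $X\to C\leftarrow Y$. Hence $C\notin\mathbf S$ and $C$ satisfies (2), so $C\in\mathbf Z$ by maximality. By (2) and Lemma 1, no node of $\mathbf Z$ is a parent of $X$ or, symmetrically, of $Y$. So every arrow ever placed on a true link agrees with $\mathcal G$.

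*Step 3.* We have shown that $\mathcal G$, an arbitrary perfect map, is an extension of the graph left by Step 2. Conversely, every extension has the adjacencies and V-structures of $\mathcal G_0$, and so is equivalent to it [4]. The extensions are thus exactly the equivalence class, and orienting maximally yields its completed PDAG. ∎
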